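# Absorbing centrality gain: The polylogarithmic margin above 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mavroforakis, Mathioudakis and Gionis choose $k$ nodes of a graph to absorb a random walk that restarts at query nodes with probability $\alpha$. They state a $(1-1/e)$-approximation guarantee for the *gain*, the absorption time saved relative to the best single node. We ask how far this guarantee can be improved.

Assuming the Unique Games Conjecture, for every sufficiently small fixed $\alpha>0$ it is NP-hard to exceed $1-1/e$ by more than $O((\log\log\frac1\alpha)^5/\log\frac1\alpha)$. This holds on simple, unweighted, undirected graphs in which every node is a candidate. The bound cannot be replaced by a power of $\alpha$ unless NP ⊆ BPP: on connected undirected graphs with $n$ nodes, a randomized polynomial-time algorithm exceeds $1-1/e$ by $\Omega(\log^{-25}(2\min\{1/\alpha,n\}))$. The exponents 1 and 25 do not match.

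## I. Introduction

A group of nodes can be called central if a random walk reaches it quickly. Mavroforakis, Mathioudakis and Gionis [1] make this notion depend on a query: the walk starts at the query nodes and returns to them with probability $\alpha$ at each step. They prove that finding the best $k$ absorbing nodes is NP-hard, and they use submodularity to obtain a greedy guarantee of $1-1/e$ for the gain.

For maximum coverage the ratio $1-1/e$ is optimal [2]. The gain is a coverage function whose elements are walks, but it has two special features. First, restarts keep the walks short. When every element lies in at most $d$ sets, pipage rounding exceeds $1-1/e$ by $\Theta(1/d)$ [3], which suggests a margin polynomial in $\alpha$. Second, a walk has no memory, so it cannot represent an arbitrary set system. We show that the margin is exponentially larger than the first feature suggests.

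Let $\rho(\alpha)$ be the supremum of the ratios achievable in randomized polynomial time for restart probability $\alpha$. Our results give, for small $\alpha>0$,

$$
\Omega\!\left(\frac1{\log^{25}(1/\alpha)}\right)\le\rho(\alpha)-\Big(1-\frac1e\Big)\le O\!\left(\frac{(\log\log(1/\alpha))^5}{\log(1/\alpha)}\right).
$$

The right inequality (Theorem 1) assumes the Unique Games Conjecture and NP ⊄ BPP. The left one (Theorem 2) is unconditional. The algorithm also beats $1-1/e$ without restarts, by $\Omega(\log^{-25}n)$.

The two bounds have a common explanation. In a difficult instance, the optimum meets almost every relevant walk exactly once. To imitate it, an algorithm must single out one moment of the walk, making one decision at each of $O(\log(1/\alpha))$ time scales. Our reduction forces a small loss at each scale, and our algorithm keeps the loss at each scale small.

Section II discusses earlier work, and Sections III and IV give definitions and background. The hardness result is in Section V and the algorithm in Section VI. One proof is deferred to the Appendix.

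## II. Related work

Greedy guarantees near $1-1/e$, together with NP-hardness of exact optimization, are known for absorbing centrality [1], group walk centrality [4], interdiction of Markovian evaders [5] and optimal tagging [6].

The closest results on the limits of such guarantees concern influence maximization with linear thresholds, where the objective is also a hitting probability. That problem is APX-hard on undirected graphs [7] and on acyclic digraphs [8]. On undirected graphs, greedy exceeds its generic guarantee by between $\Omega(k^{-3})$ and $O(k^{-0.2})$ [9]. Our margin does not depend on $k$. Khanna and Lucier [10] obtain a constant margin for undirected independent cascades, which have a different objective.

Our reduction starts from the long-code analysis of Khot, Kindler, Mossel and O'Donnell [11] and uses Majority Is Stablest [12]. Cyclic shifts of long codes appear in work of Svensson [13] and Lee [14] on path deletion. Multiscale constructions produce logarithmic margins for maximum acyclic subgraph [15]. Our algorithm borrows the concave Poisson objective of Dughmi, Roughgarden and Yan [16] and the rounding by complex Gaussian phases of Goemans and Williamson [17]. Proposition 2 adapts Rota's maximal inequality [18].

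## III. Problem definition

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, query nodes $Q$ and candidates $D$. A walk starts at a uniform node of $Q$. At each step it moves to a uniform node of $Q$ with probability $\alpha\in[0,1)$, and otherwise to a uniform neighbor. Following [1], let $\mathrm{ac}(C)$ be the expected time to reach $C$, and put

$$m_Q=\min_{v\in D}\mathrm{ac}(\{v\}),\qquad \mathrm{acg}(C)=m_Q-\mathrm{ac}(C).$$

**Problem 1** ($k$-ARW-Gain). *Given $G,Q,D$, a rational $\alpha$ and $k\ge2$, find $C\subseteq D$ with $|C|\le k$ that maximizes $\mathrm{acg}(C)$.*

A *unique game* is a biregular bipartite graph with a permutation $\pi_e$ of a label set $\Sigma$ on each edge $e=(u,w)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(w))=\ell(u)$. We use the standard biregular form of the Unique Games Conjecture (UGC) [19]: for every $\xi>0$ there is a $\Sigma$ for which it is NP-hard to distinguish games of value at least $1-\xi$ from games of value at most $\xi$. A proof was announced in 2026 [20]. We keep the conjecture as an explicit hypothesis.

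All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## IV. Absorbing random walks

A *chain* is a finite Markov chain with an initial distribution and stopping probabilities, which stops almost surely. Its *run* $\omega$ is the nonempty sequence of states it visits. Let $f(C)$ be the probability that the run meets $C$.

Let $v^*$ attain $m_Q$. If no candidate can be reached from $Q$ while avoiding $v^*$, then $\{v^*\}$ is optimal. We exclude this case.

**Proposition 1.** *One can construct in polynomial time a chain on $V\setminus\{v^*\}$ that starts in $D$, has expected run length $O(\min\{1/\alpha,n^3\}^2)$ from every state, and satisfies*
$$\mathrm{acg}(C\cup\{v^*\})=\Psi(f(C))\qquad(C\subseteq D)$$
*for a concave increasing function $\Psi$ with $\Psi(0)=0$.*

*Proof.* Let $T_C$ be the hitting time without restarts, and $a(C)=\sum_{t\ge0}(1-\alpha)^t\Pr[T_C>t]$. The expected time to absorption or the first restart is $a(C)$, and the restart comes first with probability $\alpha a(C)$. Hence $\mathrm{ac}=a/(1-\alpha a)$, which is convex and increasing in $a$.

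Give each walk $v_0,\dots,v_t$ that starts in $Q$ and avoids $v^*$ the weight $|Q|^{-1}\prod_{r<t}(1-\alpha)/\deg(v_r)$. Then $a(\{v^*\})-a(C\cup\{v^*\})$ is the total weight of the walks that meet $C$.

Let $W(v)\ge1$ be the total weight of continuations from $v$. The normalized weights are the law of a chain with transition probabilities $(1-\alpha)W(w)/(\deg(v)W(v))$. Condition this chain on meeting $D$, and start it at its first candidate. Its expected length from $v$ is at most $\sum_t(t+1)(1-\alpha)^t\Pr_v[T_{v^*}>t]$. This has the stated order because expected hitting times in $G$ are at most $n^3$. ∎

Let $\mu$ be a positive multiple of the law of a run, and let $P_v$ be that law conditioned on $v\in\omega$. For an event $\mathcal E$, put $\mathcal E^*(\omega)=\max_{v\in\omega}P_v(\mathcal E)$.

**Proposition 2** (Maximal inequality). *For $p>1$, $\|\mathcal E^*\|_{L^p(\mu)}\le(\frac p{p-1})^2\mu(\mathcal E)^{1/p}$.*

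*Proof.* Let $M=\sup_j\Pr[\mathcal E\mid\text{last }j\text{ states}]$, padding short runs with a dummy symbol. Condition on any prefix that ends at $v$. The segment $\sigma$ that begins at the last visit to $v$ then has the same law as under $P_v$. Moreover $M\ge P_v(\mathcal E\mid\sigma)$. Thus the conditional mean of $M$ is at least $P_v(\mathcal E)$, and
$$\mathcal E^*\le\sup_j\mathbb E[M\mid\text{first }j\text{ states}].$$
Apply Doob's $L^p$ inequality twice. ∎

## V. Problem characterization

We first show how to amplify a small obstacle to meeting each run exactly once. We then construct such an obstacle and transfer it to undirected graphs.

For a run $X_0,X_1,\dots$, a function $g\ge0$ and a function $u$ with values in $[0,1]$, define

$$\mathrm{load}(g)=\mathbb E\sum_tg(X_t),\qquad \mathrm{hit}(u)=1-\mathbb E\prod_t(1-u(X_t)),$$
$$\mathrm{defect}(g)=\mathrm{Var}\sum_tg(X_t)+\mathbb E\sum_{s\ne t}g(X_s)g(X_t).$$

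We identify sets with their indicator functions.

**Definition 1.** A chain is *$\kappa$-resistant* if $\mathrm{defect}(g)\ge\kappa\,\mathrm{load}(g)^2$ for all $g\ge0$.

### A. Amplification

Let $\Phi_\beta(z)=(1-(1-z)^\beta)/\beta$. This function equals $z$ at $\beta=1$ and tends to $-\ln(1-z)$ as $\beta\to0$.

**Proposition 3** (Amplification). *Let $0<\beta<1$ and $\beta'=\beta/(1+(1-\beta)\kappa/6)$. In a $\kappa$-resistant chain, every $z$ with values in $[0,1]$ satisfies $\mathrm{load}(\Phi_\beta\circ z)\ge\Phi_{\beta'}(\mathrm{hit}(z))$.*

*Proof.* Put $u=1-(1-z)^\beta$, $U=1-\prod_t(1-u(X_t))$, $a=\mathbb EU$ and $d=\mathrm{load}(u)-a$. Let $h^+(v)$ be the mean of $1-\prod_{s>t}(1-u(X_s))$ given $X_t=v$, and let $g=u(1-h^+)$.

The identity $U=\sum_tu(X_t)\prod_{s>t}(1-u(X_s))$ shows that $\mathrm{load}(g)=a$, and that $h^+(v)$ is the expected sum of $g$ strictly after $v$. Therefore $d=\mathrm{load}(uh^+)$ and
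$$\mathbb E\sum_{s\ne t}g(X_s)g(X_t)=2\,\mathrm{load}(gh^+)\le2d.$$
The union bound gives $2U-U^2\le\sum_t(2u(X_t)-u(X_t)^2)$, so $\mathrm{load}(g^2)\le\mathrm{load}(u^2)\le\mathbb EU^2+2d$. Together these yield
$$\kappa a^2\le\mathrm{defect}(g)\le\mathrm{Var}\,U+6d.\tag{1}$$

For a random variable $Y\in[0,1]$ and $1<r\le2$, Taylor's theorem gives $\mathbb EY^r\ge(\mathbb EY)^r+\frac{r(r-1)}2\mathrm{Var}\,Y$. Hence $\|Y\|_r\ge\mathbb EY+\frac{r-1}2\mathrm{Var}\,Y$. Taking $r=\min\{2,1/\beta\}$, we obtain
$$w:=1-(1-\mathrm{hit}(z))^\beta=1-\|1-U\|_{1/\beta}\le a-\tfrac{1-\beta}2\mathrm{Var}\,U.$$
Let $\theta=\beta'/\beta$. By (1),
$$\mathrm{load}(u)\ge w+\frac{(1-\beta)\kappa}6w^2=w+\Big(\frac1\theta-1\Big)w^2\ge\frac{1-(1-w)^\theta}\theta.$$
The last step holds because the final expression is $w+\sum_{j\ge2}c_jw^j$ with $c_j\ge0$ and $\sum_jc_j=1/\theta-1$. Divide by $\beta$. ∎

### B. A chain that hides time

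Fix a large power of two $m$, and let $q=m^2$. A *clock* consists of a finite set $\Omega$, a permutation $S$ of $\Omega$, and a symmetric, stochastic, positive semidefinite matrix $K$ that commutes with $S$. It starts at a uniform $x_0$ and moves by $x_{t+1}\sim K(Sx_t,\cdot)$. We write $(x,x')$ for a pair with $x$ uniform and $x'\sim K(x,\cdot)$.

**Proposition 4.** *Assume UGC and fix $\eta>0$. For clocks whose entries have a polynomially bounded common denominator, it is NP-hard to distinguish the following cases.*

- *Yes: some $A_0\subseteq\Omega$ of density $1/q$ is met by $x_0,\dots,x_{j-1}$ with probability at least $(j-O(1))/q$, for every $j\le q$.*
- *No: every $A\subseteq\Omega$ satisfies $\Pr[x\in A,Sx\notin A]\le O(m\log m)\Pr[x\in A,x'\notin A]+\eta$.*

The proof is in the Appendix. We want to stop the clock after about $q$ steps without revealing the exact time. The *base chain* has states $(y,x)$ with $0\le y<qm$ and $x\in\Omega$. The second coordinate follows the clock. Independently, $y_0$ is uniform in $\{0,\dots,m-1\}$ and $y_{t+1}=y_t+m+\xi_t$, with $\xi_t$ uniform in $\{-1,0,1\}$. The chain stops when $y$ reaches or exceeds $qm$.

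**Proposition 5.** *In the Yes case, some set has load at most $1+O(1/q)$ and hit probability at least $1-O(1/q)$. In the No case with $\eta=1/(10q)$, the base chain is $\kappa$-resistant for $\kappa=\Omega(1/(m\log m))$.*

*Proof.* Let $\tau$ be the run length. We have $|m\tau+\sum_{t<\tau}\xi_t-qm|\le m$. Wald's identities give $\mathbb E\tau\le q+1$ and $\mathbb E|\tau-q|\le1+\sqrt{q+1}/m\le3$. The set $\{(y,x):x\in A_0\}$ therefore proves the Yes case.

In the No case, let $\mathrm{load}(g)=1$ and $\zeta=\mathrm{defect}(g)$. Continue the chain forever, with $g=0$ for $y\ge qm$. The probability $\nu(y)$ of visiting level $y$ lies in $[\frac2{3m},\frac4{3m}]$. This is immediate for $y\le m$, and each later value is an average of three earlier ones. Define
$$\mathcal D_1(F)=\frac1m\sum_{y\ge0}\mathbb E(F(y+1,x)-F(y,x))^2,\qquad \mathcal D_2(F)=\frac1m\sum_{y\ge0}\mathbb E(F(y,x')-F(y,x))^2.$$

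**The function $g$ is smooth.** Let $h$ be the expected sum of $g$ from a state onward, including that state. The martingale decomposition of the variance gives
$$\mathrm{Var}\,h(X_0)+\sum_t\mathbb E\,\mathrm{Var}(h(X_{t+1})\mid X_t)\le\zeta.$$
The first term controls the parts of $\mathcal D_1(h)$ and $\mathcal D_2(h)$ within the levels below $m$. The variance due to $\xi_t$ controls the rest of $\mathcal D_1(h)$. The variance due to $x_{t+1}$ controls the rest of $\mathcal D_2(h)$, because $I-K^2\succeq I-K$. So both forms are $O(\zeta)$ on $h$.

The function $h-g$ is obtained from $h$ by applying $K$, composing with $S$ and averaging forward shifts in $y$. None of these operations increases either form. Hence both forms are $O(\zeta)$ on $g$.

**The function $g$ is nearly Boolean.** Write $g_t=g(X_t)$, $N=\sum_tg_t$ and $Z=(N-1)^2+\sum_{s\ne t}g_sg_t$, so that $\mathbb EZ=\zeta$. If exactly $j$ of the $g_t$ lie in $(\frac14,\frac34)$, then $Z\ge j/64$. For $j\ge2$ the cross terms suffice. For $j=1$, use the cross terms if the other values sum to at least $1/8$, and $(N-1)^2$ otherwise.

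Let $A=\{g\ge\frac12\}$. If $A$ separates two states, then either one of them has its value in $(\frac14,\frac34)$, or their values differ by at least $\frac12$. Hence $\mathcal D_1(A)$ and $\mathcal D_2(A)$ are $O(\zeta)$. A run that misses $A$ has $Z\ge(N-1)^2+N^2-N/2\ge\frac15$, so $\mathrm{load}(A)\ge1-5\zeta$.

**Counting visits to $A$.** The expected number of steps from $A$ to $A$ is at most $2\zeta$. To count the steps that leave $A$, split each step as
$$(y_t,x_t)\to(y_t,Sx_t)\to(y_t,x_{t+1})\to(y_{t+1},x_{t+1}).$$
By Proposition 4, the first move contributes $O(m\log m)\mathcal D_2(A)+\frac43q\eta$. The second contributes $O(\mathcal D_2(A))$, and the third $O(m)\mathcal D_1(A)$. Thus $1-5\zeta\le O(m\log m)\zeta+\frac2{15}$. ∎

We now substitute the base chain into itself. A run of the chain of *height* $H$ is obtained from a base run by replacing each state $v$ with an independent run of height $H-1$, whose states are tagged with $v$. Height zero is a single state visited once. The result is a Markov chain on $H$-tuples of base states. The lexicographic order on the $y$-coordinates gives each state a *rank* in $\{1,\dots,R\}$, where $R=m^{3H}$, and the rank increases at every step.

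**Proposition 6.** *Let $\varepsilon=(\log m)^2/m$. For some $H=O(m\log^2m)$, the chain of height $H$ has the following properties. In the Yes case, some set has load at most $1+O(\varepsilon)$ and hit probability $1-O(\varepsilon)$. In the No case, $\mathrm{load}(u)\le1+O(\varepsilon)$ implies $\mathrm{hit}(u)\le1-1/e+O(\varepsilon)$.*

*Proof.* Both load and hit can be evaluated recursively: evaluate them below each first coordinate, and then on the base chain. In the Yes case, take the $H$-th Cartesian power of the set from Proposition 5. Both errors are $O(H/q)=O(\varepsilon)$.

In the No case, put $\beta_0=1-1/m$ and $\beta_{j+1}=\beta_j'$. Since $z\ge\beta_0\Phi_{\beta_0}(z)$, induction with Proposition 3 gives
$$\mathrm{load}(u)\ge\beta_0\Phi_{\beta_H}(\mathrm{hit}(u)).$$
Each step divides $\beta/(1-\beta)$ by $1+\kappa/6$. So $H=O(\kappa^{-1}\log m)$ ensures $\beta_H\le1/m$. Then
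$$1-\mathrm{hit}(u)\ge\big(1-\beta_H(1+O(\varepsilon))\big)^{1/\beta_H}\ge1/e-O(\varepsilon).\qquad∎$$

### C. Hardness on undirected graphs

**Theorem 1.** *Assume UGC. There is a constant $c$ such that, for every sufficiently small fixed rational $\alpha>0$, it is NP-hard to approximate $k$-ARW-Gain within*
$$1-\frac1e+c\,\frac{(\log\log(1/\alpha))^5}{\log(1/\alpha)}.$$
*This holds for simple unweighted graphs with $D=V$. For $\alpha=0$, every constant ratio above $1-1/e$ is NP-hard.*

*Proof.* Take the chain of Proposition 6. Put $B=\lceil2R/\varepsilon\rceil$ and $T=\lceil(R+1)/\varepsilon\rceil$, and suppose that $\alpha\le\varepsilon/T$.

Visit probabilities depend only on ranks. By splitting each state into a constant number of equally likely copies, we may assume that they all equal $1/\Delta$. This preserves Proposition 6, because a function on the copies has the same load and hit as its average. Write $\sigma$ for the initial distribution, $P(v,w)$ for the transition probabilities, $P(v,\bot)$ for the stopping probabilities and $r(v)$ for the ranks. The probabilities have a polynomially bounded common denominator $M$. Equality of the visit probabilities implies $\sum_vP(v,w)\le1$.

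**The graph.** Let $p$ be the least power of two above $\max\{MB^R,(R/\varepsilon)^2,\Delta/\varepsilon\}$. For $j\in\mathbb F_p$, let $G_j$ be the bipartite graph on two copies of $\mathbb F_p^2$ that joins $(a,b)$ to $(a',b')$ when $b+b'=aa'+j$. These graphs are edge-disjoint and $p$-regular. Two distinct nodes on one side have one common neighbor if their first coordinates differ, and none otherwise. Hence the second singular value is $\sqrt p$.

- Replace each state $v$ by a *block*, which is a copy of $\mathbb F_p^2$. Join the blocks of $v$ and $w$ by $MB^{r(v)}P(v,w)$ of the graphs $G_j$.
- Attach $pM\sigma(v)$ leaves to each node in the block of $v$. The leaves form $Q$.
- Give each such node $pMB^{r(v)}P(v,\bot)$ *exit edges*, each leading to its own new clique of size $T$.
- Join all clique nodes to one new *hub*.

The graph is simple and connected, and has polynomial size. Let $k_0=(1+O(\varepsilon))\Delta$ be an integer bound on the size of the Yes set, and let $k=k_0p^2+1$.

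**Before the cliques.** Call a move *forward* if it leaves a leaf, increases the rank or enters a clique by an exit edge. A node in the block of $w$ has $pMB^{r(w)}$ forward edges and at most $2pMB^{r(w)-1}$ others. So, with probability $1-O(\varepsilon)$, the walk agrees until its first clique with a walk that uses only forward edges.

The blocks visited by the forward walk form a run of the chain. Given this run, each transition between blocks is within $p^{-1/2}$ of the averaging operator in spectral norm. Let $u(v)$ be the density of a set $C$ in the block of $v$. The forward walk then meets $C$ inside the blocks with probability $\mathrm{hit}(u)\pm R/\sqrt p$.

Let $\pi(C)$ be the probability that the forward walk meets $C$ or ends in a clique that meets $C$. Any one leaf or clique is used with probability at most $p^{-3}$. So in the No case, $\pi(C)\le1-1/e+O(\varepsilon)$ whenever $|C|\le k$. In both cases, singletons have $\pi=O(\varepsilon)$.

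**Inside a clique.** Each step leaves the clique with probability at least $1/T$, so the expected stay $\ell$ is at most $T$. The endpoint of the exit edge is visited at most $1+\ell/T\le2$ times in expectation, so the walk leaves through that edge with probability at most $2/T$. Consequently $1\le\ell(1/T+\alpha)+2/T$, which gives $\ell\ge(1-O(\varepsilon))T$. The stay ends at the hub with probability $1-O(\varepsilon)$. It follows that
$$\mathrm{ac}(C)\ge(1-\pi(C)-O(\varepsilon))T.$$

From any node other than the hub, follow the walk until it restarts, moves backward or leaves a clique. This takes at most $R+1+T$ steps in expectation and ends at the hub with probability $1-O(\varepsilon)$. So the hub is reached from every node in expected time at most $(1+O(\varepsilon))T$. Hence $m_Q=(1\pm O(\varepsilon))T$.

**The gap.** In the No case, every feasible set has gain at most $(1-1/e+O(\varepsilon))T$. In the Yes case, take the hub and the blocks of the Yes set. The walk is absorbed within $R$ steps with probability $1-O(\varepsilon)$, so the gain is $(1-O(\varepsilon))T$.

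Finally, $\log(T/\varepsilon)=O(m\log^3m)$. With $\lambda=\log(1/\alpha)$, we can take $m=\Theta(\lambda/\log^3\lambda)$, and then $\varepsilon=O(\log^5\lambda/\lambda)$. For $\alpha=0$, every large $m$ is allowed. ∎

## VI. Algorithms

Consider a chain on at most $n$ states that starts in $D$ and has expected run length at most $\Lambda$ from every state. Assume $|D|\ge k$, since otherwise we take all candidates. Let $C^*$ maximize $f$ among the $k$-subsets of $D$.

The optimum is at least $1/n$. Rescale the law $\mu$ of the run, and $f$ with it, so that $f(C^*)=1$. Integrals are with respect to $\mu$ unless marked otherwise. Set
$$L=\max\{L_0,\lceil2\log_2\Lambda\rceil\},\qquad\delta=L^{-25/6},\qquad\varepsilon=\delta^6=L^{-25},$$
where $L_0$ is a large constant. The notation $o(1)$ refers to $L\to\infty$.

The algorithm has two branches and keeps the better result. The first rounds a concave relaxation. If it gains less than $\varepsilon$, the second gains a constant. All estimates below need polynomially many samples in $n$ and $\Lambda$, and we condition on their being accurate.

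### A. A concave relaxation

For $y\ge0$ with $\sum_{v\in D}y_v=k$, let $y(\omega)$ be the sum of $y$ over the distinct candidates in $\omega$. The function $F(y)=\int(1-e^{-y(\omega)})$ is concave. Stochastic gradient ascent finds a point $y$ within $\varepsilon$ of its maximum.

Drawing $k$ independent candidates from $y/k$ gives expected value at least $F(y)$. This is the first branch. **Through Proposition 10, assume $F(y)<1-1/e+\varepsilon$.** Since $F(1_{C^*})\ge1-1/e$, estimating $F(y)$ then reveals the scale of $\mu$ up to a factor $1\pm O(\varepsilon)$, which is enough for what follows.

Define
$$N=|\omega\cap C^*|,\qquad\mathcal R=\{y(\omega)\ge\tfrac12\},\qquad\mathcal B=\{N\ne1_{\mathcal R}\},\qquad f_1(c)=\mu(\omega\cap C^*=\{c\}).$$
The algorithm can test whether a run lies in $\mathcal R$.

**Proposition 7.** *We have $\mu(\mathcal B)=O(\varepsilon)$ and $\sum_{c\in C^*}|f_1(c)-1/k|=O(\sqrt\varepsilon)$.*

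*Proof.* The maximum of $F$ is at most $1-1/e+2\varepsilon$. Evaluating $F$ at $1_{C^*}$ gives $\mu(N\ge2)=O(\varepsilon)$. Also,
$$\tfrac12\int\big(e^{-y(\omega)/2}-e^{-N/2}\big)^2=F\Big(\frac{y+1_{C^*}}2\Big)-\frac{F(y)+F(1_{C^*})}2=O(\varepsilon).$$
These two bounds prove the first claim.

Let $z_c$ be the sign of $f_1(c)-1/k$, minus the average of these signs over $C^*$. The point with coordinates $1+\sqrt\varepsilon z_c$ on $C^*$ is feasible. By Taylor's theorem its value is at least
$$1-\frac1e+\frac{\sqrt\varepsilon}e\sum_c|f_1(c)-1/k|-O(\varepsilon).$$
The second claim follows. ∎

### B. Removing repeated visits

Most runs in $\mathcal R$ meet exactly one node of $C^*$, but they may visit it many times. We thin the candidates to remove this effect.

By sampling, find a set of *core* candidates with two properties. It contains every $v$ with $\frac12\le kf(v)\le1+2\delta$ and $P_v(\mathcal R^c)\le\delta^3/2$. Each of its members satisfies $0<kf(v)\le1+3\delta$ and $P_v(\mathcal R^c)\le\delta^3$.

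Let $W_v$ be the set of core nodes $w$ with $P_w(v\notin\omega)\ge\delta$. Let $r(v)$ be the probability that the chain started at $v$ visits $W_v$ and later returns to $v$. These quantities are computed by solving linear systems. Call a core node *good* if $r(v)\le\delta$.

Scan the good nodes in order of nonincreasing $f$. Keep $v$ unless $P_v(w\notin\omega)<\delta$ for a node $w$ already kept, in which case $w$ *represents* $v$. Kept nodes represent themselves and form a set $\mathcal N$. Because of the scanning order, distinct $v,w\in\mathcal N$ satisfy both $w\in W_v$ and $v\in W_w$.

The *trace* $v_0,v_1,\dots$ of a run lists its visits to $\mathcal N$, with consecutive repetitions merged. The trace is Markov, and it returns to each of its states with probability at most $\delta$. A run with nonempty trace has $\mathcal R^*\ge\frac12$, so Proposition 2 gives
$$\mu(\text{nonempty trace})=O(1).\tag{2}$$

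**Proposition 8.** *There is $C'\subseteq\mathcal N$ with $|C'|\le k$ such that the number $N'$ of trace terms in $C'$ satisfies $\int N'\le1+O(\delta)$ and $\mu(N'\ne1_{\mathcal R})=O(\delta)$.*

*Proof.* Weight each $c\in C^*$ by the measure $\gamma(c)$ of the runs whose first node in $C^*$ is $c$. These weights sum to 1, and $\sum_c(\gamma(c)-f_1(c))=O(\varepsilon)$.

By Proposition 2 with $p=3/2$, the nodes with $P_c(\mathcal B)>\delta^3/2$ have total weight $O(\delta)$. By Proposition 7, so do the nodes with $kf_1(c)\notin[\frac12,1+\delta]$. All other nodes of $C^*$ are in the core.

Fix $c\in C^*$ and $w\in W_c$. Under $P_w$, split the run at its first visit to $w$ into a past and a future, which are independent. Let $a$ and $b$ be their respective probabilities of meeting $C^*\setminus\{c\}$. Let $h$ be the probability that the future meets $c$, and let $d=P_w(N\ne1)$. Then $\delta\le d+a+b$ and $ah\le d$. Therefore
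$$\delta h\le2d+b\le2\delta^3+2P_w(\mathcal B)+b.$$
Apply this with $c$ the first node of the run in $C^*$, and $w$ the first subsequent node in $W_c$, if there is one. Proposition 2 with $p=2$ gives
$$\delta\sum_c\gamma(c)r(c)\le2\delta^3+2\int_{N\ge1}\mathcal B^*+\mu(N\ge2)=O(\delta^3).$$
By Markov's inequality, the good nodes of $C^*$ have weight $1-O(\delta)$.

Let $C'$ consist of their representatives. Each replacement loses at most $\delta f(c)=O(\delta/k)$, so $f(C')\ge1-O(\delta)$. Moreover,
$$\int N'\le\sum_{v\in C'}\frac{f(v)}{1-\delta}\le1+O(\delta).$$
Finally, the runs outside $\mathcal R$ that meet $C'$ have measure $O(\delta^3)$, and $\mu(\mathcal R)=1\pm O(\varepsilon)$. These bounds imply the claim. ∎

### C. A semidefinite relaxation

Sample traces and retain those of length between 1 and $2^L$. Let $\hat\mu$ be the resulting empirical measure, on the same scale as $\mu$. By (2), longer traces have measure $O(\Lambda2^{-L})=O(\delta)$. By Hoeffding's inequality and a union bound, we may assume that $\hat\mu$ has mass $O(1)$ and that
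$$f(A)\ge\hat\mu(\text{trace meets }A)-\delta\qquad\text{for all }A\subseteq\mathcal N.\tag{3}$$

The variables are numbers $x_v,p_v\in[0,1]$ and complex unit vectors $\psi_v$, for $v\in\mathcal N$. For positions $a<b$ on a trace, put
$$t_a=\sum_{r<a}x_{v_r}+\tfrac12x_{v_a},\qquad s_{ab}=(p_{v_b}+t_b)-(p_{v_a}+t_a),\qquad c_{ab}=\big|\langle\psi_{v_b},\psi_{v_a}\rangle-1-2\pi\mathrm i\,s_{ab}\big|.$$
A pair of positions is *dyadic* if it has the form $(l2^j,(l+1)2^j)$. The *cost* of a trace is the sum of $c_{ab}$ over its dyadic pairs. We solve
$$\min\int\mathrm{cost}\,d\hat\mu\quad\text{subject to}\quad\sum_vx_v\le k,\qquad\int\sum_ax_{v_a}\,d\hat\mu\ge1-\sqrt\delta.\tag{4}$$
This is a semidefinite program in $x$, $p$ and the Gram matrix of the vectors. Additive accuracy $\delta$ suffices.

**Proposition 9.** *Program (4) has value $o(L^{-3})$.*

*Proof.* Let $\phi(v)$ be the probability that the trace started at $v$ meets $C'$. Let $\phi^+(v)$ be the probability that it does so strictly after its first term. Set $\phi=0$ after the trace ends. Take
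$$x=1_{C'},\qquad p=\phi-x/2,\qquad\psi_v=\exp(2\pi\mathrm i\phi(v)).$$
This solution is feasible by Proposition 8, and $\langle\psi_{v_b},\psi_{v_a}\rangle=\exp(2\pi\mathrm i s_{ab})$. Furthermore $s_{ab}=\sum_{a\le r<b}(M_r+E_r)$, where
$$M_r=\phi(v_{r+1})-\phi^+(v_r),\qquad E_r=x_{v_r}\phi^+(v_r).$$

The $E_r$ are nonnegative, with $\int\sum_rE_r=\int(N'-1)_+=O(\delta)$. The $M_r$ are martingale differences. Integrating over nonempty traces and telescoping gives
$$\int\sum_rM_r^2=\int\Big(\sum_r\big(\phi(v_r)^2-\phi^+(v_r)^2\big)-\phi(v_0)^2\Big)\le\int\big(N'-\phi(v_0)^2\big).$$
The right side equals $O(\delta)+\int\phi(v_0)(1-\phi(v_0))$.

Whatever happened before the first visit to $v$, the event $N'\ne1$ has conditional probability at least $\min\{\phi(v),1-\phi(v)\}$. Thus
$$\phi(v)(1-\phi(v))\le\delta^3+P_v(N'\ne1_{\mathcal R}).$$
Proposition 2 with exponent $1.01$, together with (2) and Hölder's inequality, gives $\int\sum_rM_r^2=O(\delta^{1/1.01})=o(L^{-4})$.

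Since $c_{ab}=O(\min\{s_{ab}^2,|s_{ab}|\})$, we have $c_{ab}=O\big((\sum_{a\le r<b}M_r)^2+\sum_{a\le r<b}E_r\big)$. By orthogonality of the $M_r$, each of the $L$ dyadic lengths contributes $o(L^{-4})$ under $\mu$. The bound transfers to $\hat\mu$ by Hoeffding's inequality. ∎

### D. Rounding one scale at a time

Write $\chi(t)=\exp(2\pi\mathrm i t)$ and $u_v=\chi(-p_v)\psi_v$. Let $\|t\|$ be the distance from $t$ to the nearest integer. Along a cheap trace, $u_{v_a}$ rotates like $\chi(t_a)$. Its tensor powers rotate faster and resolve finer time scales.

> **Algorithm 1: PhaseRounding**
>
> 1. For $j=0,\dots,J$, where $J=2L+2$, draw independent centered circular complex Gaussian vectors $G_j$ with $\mathbb E\,G_j(v)\overline{G_j(w)}=\langle u_v,u_w\rangle^{2^j}$. Put $\theta_j(v)=\arg G_j(v)/2\pi\in\mathbb R/\mathbb Z$.
> 2. Put $T_0(v)=\theta_0(v)$. For $j\ge1$, let $T_j(v)\in\mathbb R/\mathbb Z$ be the solution of $2^jT=\theta_j(v)$ nearest to $T_{j-1}(v)$.
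> 3. Draw $\xi$ uniformly from $[-\frac14,1]$.
> 4. Return $A=\{v:x_v\ge2^{-2L},\ p_v\in[\xi,\xi+\frac14],\ \|T_J(v)\|\le x_v/8\}$.

The covariance matrices are entrywise powers of a Gram matrix, so they are positive semidefinite. The tensor powers themselves are never formed.

**Proposition 10.** *We have $\mathbb E|A|\le k/20$ and $\mathbb Ef(A)\ge1/20-o(1)$.*

*Proof.* Each $T_J(v)$ is uniform. So a node with $x_v\ge2^{-2L}$ is selected with probability $x_v/20$, which gives the first claim. Call $x_{v_a}$ the *mass* of position $a$. Positions with mass below $2^{-2L}$ carry total mass $o(1)$ under $\hat\mu$.

**Discarding costly traces.** From $|1+2\pi\mathrm i s_{ab}|\le1+c_{ab}$ we get $(2\pi s_{ab})^2\le2c_{ab}+c_{ab}^2$. Combining this with $|\chi(s)-1-2\pi\mathrm i s|\le2\pi^2s^2$, and using the trivial bound 2 when $c_{ab}>1$, gives
$$\big|\langle u_{v_b},u_{v_a}\rangle-\chi(t_b-t_a)\big|\le3c_{ab}.\tag{5}$$
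Every interval of positions is a union of at most $2L$ dyadic intervals. Hence $|s_{ab}|=O(\sqrt{L\cdot\mathrm{cost}}+\mathrm{cost})$ for all $a<b$. The mass of a trace is at most $2+\max|s_{ab}|$.

Traces of cost above $L^{-2}$ therefore carry mass $O(L^2\int\mathrm{cost}\,d\hat\mu)=o(1)$. Fix any other trace. Its mass is at most 3, and all $|s_{ab}|\le\frac14$. Two selected positions on it must satisfy $|t_a-t_b|\le\frac12$.

**Stable positions.** Fix a position $a$, and define
$$I_j=\{b:|t_b-t_a|\le2^{2-j}\},\qquad n_j=\max_{b\in I_j}\|\theta_j(v_b)-\theta_j(v_a)-2^j(t_b-t_a)\|.$$
Write $T_j(v_a)=T_{j-1}(v_a)+2^{-j}d_j$ with $|d_j|\le\frac12$. Call $a$ *stable* if $n_j\le\frac15$ for all $j$, and $|d_j|+n_j+2n_{j-1}<\frac12$ for all $j\ge1$.

Multiplying each $G_j$ by its own unit scalar preserves its law and leaves $n_j$ unchanged. So the $d_j$ and $T_J(v_a)$ are independent uniform variables, jointly independent of the $n_j$. It follows that the stability of $a$ is independent of its selection, and
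$$\Pr[a\text{ is unstable}]=O\Big(\sum_j\mathbb En_j\Big).\tag{6}$$

**A stable selected position is the only selected one.** Suppose that $a$ is stable, and that $a$ and $b\ne a$ are both selected. Let $\tau=t_b-t_a$, so $2^{-2L}\le|\tau|\le\frac12$. Choose $j\le J$ with $2^{1-j}<|\tau|\le2^{2-j}$. Let $e_l$ be the signed phase error of $b$ in the definition of $n_l$. We claim that, for $l\le j$,
$$T_l(v_b)=T_l(v_a)+\tau+2^{-l}e_l.$$
This is clear for $l=0$. For $l\ge1$, the right side solves $2^lT=\theta_l(v_b)$. By induction, its distance from $T_{l-1}(v_b)$ is at most $2^{-l}(|d_l|+n_l+2n_{l-1})<2^{-l-1}$. So it is the nearest solution.

The remaining refinements move each of the two points by at most $2^{-j-1}$. Therefore
$$\|T_J(v_b)-T_J(v_a)\|\ge|\tau|-\tfrac65\,2^{-j}\ge\tfrac25|\tau|\ge\tfrac15(x_{v_a}+x_{v_b}).$$
This contradicts step 4.

**Most positions are stable.** Put $Z_b=\chi(-2^jt_b)G_j(v_b)$. For $|z|\le1$ we have $|1-z^{2^j}|\le2^j|1-z|$. So (5) gives $\mathbb E|Z_b-Z_{b'}|^2\le6\cdot2^jc_{bb'}$ for $b<b'$.

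Let $S=\max_{b\in I_j}|Z_b-Z_a|$, and let $\mathrm{cost}_j(a)$ be the cost of the dyadic pairs inside $I_j$. Dyadic decomposition and Cauchy–Schwarz, as in the Rademacher–Menshov inequality, give
$$\mathbb ES^2\le12L\,2^j\,\mathrm{cost}_j(a).$$
We have $n_j\le S/|Z_a|$. Write $Z_b-Z_a=\lambda_bZ_a+Z_b^\perp$, where the family $Z^\perp$ is independent of $Z_a$. Both $\max_b|\lambda_b|$ and $\mathbb E\max_b|Z_b^\perp|$ are $O(\sqrt{\mathbb ES^2})$, and $\mathbb E|Z_a|^{-1}=\sqrt\pi$. Hence
$$\mathbb En_j=O\big(\sqrt{L\,2^j\,\mathrm{cost}_j(a)}\big).$$

If a dyadic pair $(b,b')$ contributes to $\mathrm{cost}_j(a)$, then $x_{v_a}/2\le2^{2-j}$, since one of $b,b'$ differs from $a$. For these positions $a$, the intervals of length $x_{v_a}$ centered at $t_a$ have disjoint interiors and lie within $2^{3-j}$ of $t_b$. Thus
$$\sum_ax_{v_a}\mathrm{cost}_j(a)\le2^{4-j}\,\mathrm{cost}.$$
By (6) and Cauchy–Schwarz, the expected unstable mass of the trace is $O(L^{3/2}\sqrt{\mathrm{cost}})$. Its integral under $\hat\mu$ is $o(1)$ by Proposition 9.

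On one trace, the events "$a$ is stable and selected" are disjoint. Summing their probabilities and using (3) and (4) proves the second claim. ∎

**Theorem 2.** *There are a constant $c>0$ and a randomized polynomial-time algorithm that, for every connected undirected graph and every rational $\alpha\in[0,1)$, approximates $k$-ARW-Gain within*
$$1-\frac1e+\frac c{\log^{25}(2\min\{1/\alpha,n\})}$$
*with probability at least $2/3$. Here $1/0=\infty$.*

*Proof.* We first finish the second branch. By (2), $f(A)\le Y$ for a constant $Y\ge1$. Put $z=f(A)$ and $s=|A|/k$. By Proposition 10, the mean of $z-s+z^2/(4Y)$ is at least a positive constant. This variable is bounded above, so with constant probability it exceeds a constant $c_0>0$. Suppose that it does.

If $s\le1$, complete $A$ greedily to $k$ nodes. The standard analysis [21] gives value at least $1-(1-z)_+e^{s-1}\ge1-e^{-1-c_0}$. If $s>1$, repeatedly delete a node of least marginal value. By submodularity this leaves $k$ nodes of value at least $z/s\ge\frac45$.

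We can evaluate $f$ exactly. Repeating both branches therefore yields, with high probability, a set of at most $k$ nodes with value at least $1-1/e+\varepsilon/2$.

Apply this to the chain of Proposition 1. One place must be reserved for $v^*$, and there are three cases.

- If $k\ge4/\varepsilon$, delete a node of least marginal value. The margin remains at least $\varepsilon/4$.
- If $6\le k<4/\varepsilon$, try every triple and extend it greedily to $k-1$ nodes. Some triple in $C^*$ has value at least $3/k$. Its extension falls short of 1 by at most $(1-\frac3k)(1-\frac1{k-3})^{k-4}\le e^{-1-1/k}$, so the margin is $\Omega(\varepsilon)$.
- If $k\le5$, solve Problem 1 by exhaustive search.

In the first two cases, add $v^*$. The optimal gain is at most $\Psi(f(C^*))$, and concavity gives $\Psi(\rho t)\ge\rho\Psi(t)$ for $\rho\in[0,1]$. So the ratio carries over to the gain. Finally, $\Lambda$ is polynomial in $n$, and $L=O(\log(2\min\{1/\alpha,n\}))$. ∎

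## VII. Conclusions

The guarantee $1-1/e$ for absorbing centrality gain can be improved at every restart probability. Assuming UGC and NP ⊄ BPP, the largest possible improvement is $(\log\frac1\alpha)^{-\Theta(1)}$ as $\alpha\to0$. We have not determined the exponent, which our bounds place between 1 and 25. The constants in the algorithm are poor, and we make no claim about its practical performance.

## Appendix

### A. Proposition 4

We use the following form of Majority Is Stablest.

**Lemma 1** ([12]). *For $\rho\in(0,1)$ and $\eta'>0$ there is $\iota>0$ with the following property. If $g:\{0,1\}^d\to[0,1]$ has mean $a$ and all influences at most $\iota$, then its noise stability at $\rho$ is at most $\Pr[X\ge t,Y\ge t]+\eta'$. Here $X,Y$ are $\rho$-correlated standard Gaussians and $\Pr[X\ge t]=a$.*

Suppose $a\le\frac12$, so that $t\ge0$. Write $Y=\rho X+sZ$ with $s=\sqrt{1-\rho^2}$. If $X\in[t,t+s]$ and $Z<-1$, then $Y<t$. The Gaussian hazard rate is increasing, so this event has probability at least $a\Pr[|X|\le s]\Pr[Z<-1]\ge as/10$. For $\rho=1-1/q$ we have $s\ge1/m$, and therefore
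$$a-\mathrm{Stab}_\rho(g)\ge\frac a{10m}-\eta'.\tag{7}$$

*Proof of Proposition 4.* For $0\le j<\log_2q$, let $\tau_j$ be the involution of $\mathbb Z_q$ that flips bit $j$ when all lower bits are 1. Applying these involutions from the highest bit to the lowest adds 1. The same holds for the conjugates $\tau_{j,l}(z)=\tau_j(z-l)+l$, for each fixed $l\in\mathbb Z_q$.

Involutions act coordinatewise on $\mathbb Z_q^\Sigma$. Let $N_\tau$ resample each coordinate $z_i$ from $\{z_i,\tau z_i\}$ with probability $1/q$. Let $T$ resample each coordinate from $\mathbb Z_q$ with probability $1/q^2$.

Take a unique game with right side $W$. Put $\Omega=W\times\mathbb Z_q^\Sigma$, and let $S$ add 1 to every coordinate. Define $K_\tau$ by the following experiment. Choose a uniform left node $u$ and independent uniform edges $e=(u,w)$ and $e'=(u,w')$. Choose a uniform $z$, and obtain $z'$ from it by $TN_\tau T$. Output
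$$x=(w,z\circ\pi_e),\qquad x'=(w',z'\circ\pi_{e'}).$$
For a function $F$ on $\Omega$, let $F_u(z)=\mathbb E_eF(w,z\circ\pi_e)$. Then
$$\langle F,K_\tau F\rangle=\mathbb E_u\langle TF_u,N_\tau TF_u\rangle.\tag{8}$$
So $K_\tau$ is symmetric, stochastic and positive semidefinite, and it commutes with $\tau$. Let $K$ be the average of $K_{\tau_{j,l}}$ over $j$ and $l$. It commutes with $S$, and biregularity gives the bound on denominators.

**Yes case.** Let $\ell$ satisfy all but a $1/q^2$ fraction of the edges. Put $\phi(w,z)=z_{\ell(w)}$ and $A_0=\{\phi=0\}$. Write $\phi(x_{t+1})=\phi(x_t)+1+J_t$, with $|J_t|\le q/2$. The map $\tau_{j,l}$ moves a $2^{-j}$ fraction of the values, each by distance $2^j$. The noise $T$ and the unsatisfied edges matter with probability $O(1/q^2)$. Hence $\mathbb E|J_t|=O(1/q)$.

For $j\le q$, the sequence $\phi(x_0),\dots,\phi(x_{j-1})$ contains at least $j-\sum_{t<j-1}|J_t|$ distinct residues. Indeed, after lifting to $\mathbb Z$, negative $J_t$ shorten the distance traveled by their total size, and positive $J_t$ skip at most their total size. Since $K$ commutes with $S$, the value $\phi(x_0)$ is uniform and independent of the increments. The Yes bound follows.

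**No case.** Fix $A\subseteq\Omega$ and one of the involutions $\tau$. Let $F$ indicate $\{x\in A:\tau x\notin A\}$, and put $g_u=TF_u$. Then $g_u+g_u\circ\tau\le1$.

Fixing the $\tau$-orbit of every coordinate restricts $g_u$ to a Boolean cube. On this cube $\tau$ is the antipodal map, so the restriction has mean at most $\frac12$. Also, $N_\tau$ acts there as the usual noise operator with $\rho=1-1/q$. We show that Lemma 1 applies to almost all these restrictions.

Write $T=T'T'$ for a weaker resampling noise $T'$. For every function $h$ with values in $[0,1]$, we have $\sum_i\mathrm{Inf}_i(T'h)\le c_q$, where $c_q$ depends only on $q$.

Suppose that an $\iota'$ fraction of the nodes $u$ have a coordinate of influence above $\iota'$ in $T'F_u$. Label each such $u$ with that coordinate. By convexity, for at least an $\iota'/2$ fraction of its edges, the corresponding coordinate has influence at least $\iota'/2$ in $T'F(w,\cdot)$. Each $w$ has at most $2c_q/\iota'$ such coordinates. Choosing one at random satisfies, in expectation, a fraction $\iota'^3/(4c_q)$ of the edges. We take the soundness of the game below this number. So all but an $\iota'$ fraction of the $u$ have $\max_i\mathrm{Inf}_i(T'F_u)\le\iota'$.

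By hypercontractivity [22, Ch. 10], there is $r>2$, depending only on $q$, with $\|T'h\|_r\le\|h\|_2$ for all real functions $h$. Let $\mathbb E_i$ average over coordinate $i$. For the nodes $u$ just described,
$$\mathbb E_{\rm cube}\sum_i\mathrm{Inf}_i(g_u|_{\rm cube})^{r/2}\le\sum_i\|g_u-\mathbb E_ig_u\|_r^r\le\sum_i\mathrm{Inf}_i(T'F_u)^{r/2}\le c_q\,\iota'^{\,r/2-1}.$$
For small enough $\iota'$, inequality (7) thus holds for all but an $\eta'$ fraction of the pairs consisting of $u$ and a cube. For the other pairs, its left side is nonnegative. Averaging with (8) gives
$$\frac{\mathbb EF}{10m}-2\eta'\le\langle F,(I-K_\tau)F\rangle\le2\Pr_{K_\tau}[x\in A,x'\notin A].$$
The last step is a union bound, using that $K_\tau$ is symmetric and commutes with $\tau$.

For every $l$, the factorization of $S$ into involutions gives
$$\Pr[x\in A,Sx\notin A]\le\sum_j\Pr[x\in A,\tau_{j,l}x\notin A].$$
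Bound each term by the preceding inequality, average over $l$, and take $\eta'=\eta/(20m\log_2q)$. This gives the No bound. ∎
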